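\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\MI}{\mathcal I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{\bf Distinct Extreme Scores without Weak Dependence in Tournaments with Independent Matches and Bounded Integer Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tournaments of $n$ players in which the matches are independent and each match awards each player an integer number of points between zero and a fixed bound. The strengths, the schedule and the joint law of the points within a match are arbitrary, so correlations between scores may be arbitrarily close to one. Suppose that the difference of any two scores has variance at least $d$. We prove that if $d\ge n^c$ for a fixed $c>0$ and
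$k=o\bigl((d/\log n)^{1/4}\bigr)$,
then the probability of a tie among the $k$ largest scores tends to zero. For $d$ of order $n$ this is the scale known for round-robin tournaments of equally strong players and for Erd\H{o}s--R\'enyi graphs, and it cannot be improved. For every $d>0$, we prove that a tie for first place has probability $O\bigl(\min\{1,(\log n)/\sqrt d\}\bigr)$, and that this order is attained. Both upper bounds also hold when each match splits one point between two players in arbitrary real proportions.
\end{abstract}

\section{Introduction and Problem Statement}

Consider $n\ge2$ players, labelled by $[n]=\{1,\ldots,n\}$, and finitely many matches. Match $m$ awards $Y_m(i)\in[0,1]$ points to player $i$, whose score is
\begin{equation}\label{eq:score}
s_i=b_i+\sum_m Y_m(i),
\end{equation}
where the $b_i$ are arbitrary real constants. Throughout, the random vectors $Y_m\in[0,1]^n$ are independent. They need not be identically distributed, and a match may involve any number of players.

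For $a\in\mathbb R^n$, put $\omega(a)=\max_i a(i)-\min_i a(i)$. For $q\ge1$, call $a$ \emph{$q$-separated} if any two unequal coordinates of $a$ differ by at least $\omega(a)/q$.

\medskip
\noindent Model $R_q$: For every $m$, the vector $Y_m-Y_m'$ is almost surely $q$-separated, where $Y'_m$ is an independent copy of $Y_m$.
\medskip

There are three main examples.
\begin{enumerate}
\item[(a)] \emph{Integer points.} Each match awards points from $\{0,1,\ldots,r\}$, with any joint law. After division by $r$, Model $R_{2r}$ holds. This includes the $3$--$1$--$0$ system, team and multiplayer games, and plurality or approval elections with independent voters.
\item[(b)] \emph{Paired comparisons.} Match $m$ gives $X_m$ and $1-X_m$ points to two specified players, where $X_m$ has any law on $[0,1]$. Model $R_2$ holds for every schedule.
\item[(c)] \emph{Sums over sets.} Here $s_i=\sum_{m\in A_i}X_m$, for arbitrary finite sets $A_i$ and independent $X_m\in[0,1]$. Model $R_1$ holds. The degrees of a graph or hypergraph with independent edges have this form.
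\end{enumerate}

Write $s_{(1)}\le\cdots\le s_{(n)}$ for the ordered scores. For $2\le k\le n$, let
\[
G_{n,k}=\min_{n-k<i<n}\bigl(s_{(i+1)}-s_{(i)}\bigr),
\qquad
U_{n,k}=\{G_{n,k}>0\}.
\]
Thus $U_{n,k}$ is the event that there is no tie among the $k$ largest scores, and $U_{n,2}$ is the event that the winner is unique.

Epstein \cite{E} asserted that $\Pbb(U_{n,2})\to1$ in a round-robin tournament decided by fair coins. This was proved by Malinovsky and Moon \cite{MM}, and by Amir and Malinovsky \cite{AM} for equally strong players with countably many outcomes. In the latter model, Malinovsky \cite{M} showed that $\Pbb(U_{n,k})\to1$ whenever
\begin{equation}\label{eq:scale}
k=o\bigl((n/\log n)^{1/4}\bigr),
\end{equation}
and that \eqref{eq:scale} is necessary when the outcomes lie in a lattice \cite[Theorem 4.1]{M}. For the degrees of a random graph with fixed edge probability, uniqueness of the maximum goes back to Erd\H{o}s and Wilson \cite{EW}, and Bollob\'as \cite{B} found the same scale \eqref{eq:scale}. Distinctness of the top degrees underlies the isomorphism algorithm of \cite{BES}.

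These proofs fix a threshold and count the ties above it. They use the fact that the scores are identically distributed and that any two of them share only one match. The abstract of an earlier arXiv version of \cite{M} suggests that the agreement between tournaments and graphs should extend to other weakly dependent models.

We show that weak dependence is not needed. In Model $R_q$ with $q$ fixed, \eqref{eq:scale} is sufficient as soon as every difference $s_i-s_j$ has variance at least a constant multiple of $n$. We assume nothing about the means and impose no upper bound on the variances or correlations. We also determine the worst-case order of the probability of a tie for first place. Here dependence does matter: the variances must be much larger than $\log^2 n$ to guarantee a unique winner throughout Model $R_q$, whereas variances much larger than $\log n$ suffice for paired comparisons.

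For $n=2$, our inequality reduces to a classical concentration bound for sums of bounded independent variables; see \cite{R}. The closest results for many correlated scores concern Gaussian vectors. Belloni, Fang and Shen \cite{BFS} treat the difference between the maxima over two fixed groups. Shen \cite{S} shows that the top two coordinates are within $\delta$ with probability at most $\delta\sqrt{2\log(2n)}/\Delta$, provided that $\Delta=\min_{i\ne j}(\sigma_j-\sigma_{ij}/\sigma_j)>0$; here $\sigma_j^2$ and $\sigma_{ij}$ are the variances and covariances. If all variances equal $\sigma^2$ and the smallest variance of a difference is $d$, then $\Delta=d/(2\sigma)$. That bound therefore deteriorates as $\sigma$ grows, while Theorem~\ref{thm1} does not involve $\sigma$. Related discrete results include the isolation lemma \cite{MVV}, the Littlewood--Offord inequality for the boundary of a polytope \cite{OST}, and estimates for tied elections with a fixed number of candidates \cite{X}.

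Our proof uses no threshold. We pass to a random sample of the players, following Clarkson and Shor \cite{CS}, and smooth the maximum by exponential weights, as is usual in Gaussian comparison arguments \cite{CCK}. This produces a reversible Markov chain on the players which moves often if ties are likely, and for which the match outcomes are nearly harmonic functions. We then show that such a chain must move slowly. For this we adapt the entropy method for harmonic functions \cite{EK,BDKY} and, to reach the exact scale \eqref{eq:scale}, the multilevel sampling idea of \cite{G}.

\section{Main Result}

Logarithms are natural. We write $C$ for an absolute constant and $C_q$ for a constant depending only on $q$; their values may change from line to line.

\begin{thm}\label{thm1}
Assume Model $R_q$, and suppose that $\Var(s_i-s_j)\ge d>0$ for all $i\ne j$. Then, for $2\le k\le n$ and $\delta\ge0$,
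\begin{equation}\label{eq:main}
\Pbb(G_{n,k}\le\delta)\le C_q(1+\delta)\,\frac{k^2\log n}{\sqrt d}\,
\min\left\{1,\frac{\sqrt{\log n}}{\log k}\right\}.
\end{equation}
\end{thm}

\begin{cor}\label{cor1}
Under the assumptions of Theorem~\ref{thm1}, let $q$ be fixed, $d=d(n)$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] If $d/\log^2n\to\infty$, then $\Pbb(U_{n,2})\to1$.
\item[(ii)] If $d\ge n^c$ for a fixed $c>0$, and $2\le k\le n$ satisfies $k=o\bigl((d/\log n)^{1/4}\bigr)$, then $\Pbb(U_{n,k})\to1$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) is immediate. In (ii), assume $c\le1$ and replace $k$ by $\max\{k,\lceil n^{c/5}\rceil\}$. This preserves the growth condition and can only shrink $U_{n,k}$. Now $\log k\ge(c/5)\log n$, so \eqref{eq:main} with $\delta=0$ is $O\bigl(k^2\sqrt{(\log n)/d}\bigr)$.
\end{proof}

Applied to example (c), Theorem~\ref{thm1} gives an isolation lemma. Unlike the bound of \cite{MVV}, it does not involve the size of the ground set.

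\begin{cor}
Let $A_1,\ldots,A_n$, $n\ge2$, be finite sets with $|A_i\triangle A_j|\ge D\ge1$ for $i\ne j$. Give the elements independent $\mathrm{Binomial}(h,1/2)$ weights, where $h\ge1$. The heaviest set is unique with probability at least $1-C(\log n)/\sqrt{hD}$.
\end{cor}

Indeed, each element may be regarded as $h$ matches, and then $d=hD/4$.

When the correlations stay away from one, a shorter argument gives a better bound for small $k$ and needs no separation assumption. Its case $k=2$ is a non-Gaussian counterpart of the inequalities in \cite{BFS,S}.

\begin{thm}\label{thm2}
Let the $Y_m$ in \eqref{eq:score} be any independent random vectors in $[0,1]^n$. Suppose that $\Var(s_i)\ge d>0$ and $\Corr(s_i,s_j)\le1-\eta$ for all $i\ne j$, where $0<\eta\le1$. Then, for $2\le k\le n$ and $\delta\ge0$,
\[
\Pbb(G_{n,k}\le\delta)\le \frac{C(1+\delta)}{\eta^2}\,k^2\sqrt{\frac{\log(1+n/k)}{d}}.
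\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:5}.
\end{proof}

For paired comparisons with any strengths and any schedule, the covariances are nonpositive, so we may take $\eta=1$. For the degrees of a simple graph with independent edges, the covariances are at most $1/4$, so we may take $\eta=1/2$ when $d\ge1/2$. Both theorems also apply to the $k$ smallest scores, on replacing $Y_m(i)$ by $1-Y_m(i)$ and $b_i$ by $-b_i$.

For $d$ of order $n$, Corollary~\ref{cor1}(ii) is best possible by the results of \cite{B,M} quoted above. The next proposition shows that Theorem~\ref{thm1} has the optimal order for $k=2$, and that it fails without the separation assumption. We do not know whether the logarithmic factor in \eqref{eq:main} is optimal when $k\to\infty$ and $k=n^{o(1)}$.

\begin{pro}\label{pro1}
\begin{enumerate}
\item[(i)] For $n=2^r\ge2$ and every even $d\ge2$, there is a tournament in Model $R_1$, with points in $\{0,1\}$ and $\Var(s_i-s_j)\ge d$ for $i\ne j$, such that
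\[
\Pbb(G_{n,2}=0)\ge1-\exp\bigl(-r/\sqrt{2d}\bigr).
\]
\item[(ii)] For every $n\ge2$, there are scores of the form \eqref{eq:score}, with $\Var(s_i-s_j)\ge n$ for $i\ne j$, such that $\Pbb(G_{n,2}\le1/2)\ge1-4n/(n-1)^2$.
\end{enumerate}
\end{pro}

\begin{proof}
(i) Label the players by $x\in\{0,1\}^r$. For each $l\le r$, the teams $\{x:x_l=0\}$ and $\{x:x_l=1\}$ play a series of $d$ fair matches, in each of which every member of the winning team receives one point. Two players are opponents in at least one series, which gives the variance bound. First place is shared exactly when some series is level. The series are independent, and each is level with probability $\binom d{d/2}2^{-d}\ge1/\sqrt{2d}$.

(ii) Take $4n^3$ fair coins $X_m\in\{0,1\}$ and put $Y_m(i)=iX_m/n$. The variable $Z=(n+1)/2+n^{-1}\sum_m(X_m-1/2)$ has variance $n$. Choose $b_i$ so that
\[
s_i=iZ-i^2/2=Z^2/2-(Z-i)^2/2 .
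\]
Then $\Var(s_i-s_j)=(i-j)^2n$. If $i\le Z\le i+1$ for some $1\le i<n$, then $G_{n,2}=|Z-i-1/2|\le1/2$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We first set up notation and state four lemmas.

Let $\nu$ be the finite measure on $\mathbb R^n$ given by half the sum of the laws of the vectors $Y_m-Y'_m$. Then
\begin{equation}\label{eq:nu}
\int a(i)a(j)\,d\nu(a)=\Cov(s_i,s_j),\qquad
\int\bigl(a(i)-a(j)\bigr)^2d\nu(a)=\Var(s_i-s_j).
\end{equation}
In Model $R_q$, $\nu$-almost every $a$ is $q$-separated.

A \emph{sample} is a random nonempty set $T\subseteq[n]$, independent of the matches, which contains each player with positive probability. The sample $T_k$ is obtained by retaining the players independently with probability $1/k$, and replacing the result by $\{1\}$ if it is empty. Given a sample $T$ and $\beta>0$, define, for $x\in\mathbb R^n$,
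\[
\mu_i(x)=\frac{\1\{i\in T\}e^{\beta x_i}}{\sum_{j\in T}e^{\beta x_j}} .
\]
With $s=(s_1,\ldots,s_n)$, and with expectations over both $T$ and the matches, put
\[
p_i=\Ebb\mu_i(s),\qquad w_{ij}=\Ebb\bigl[\mu_i(s)\mu_j(s)\bigr],\qquad W=\sum_{i\ne j}w_{ij}.
\]
Sums over pairs are always over ordered pairs.

\begin{lem}\label{lem1}
If $T=T_k$ and $\beta\delta\le1$, then $\Pbb(G_{n,k}\le\delta)\le11k^2W$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

By a \emph{chain} $(P,p)$ we mean a stochastic matrix $P$ on $[n]$ and a positive probability vector $p$ such that $p_iP_{ij}=p_jP_{ji}$. We write $J_0,J_1,\ldots$ for the stationary process, $Lf=f-Pf$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. Define
\begin{equation}\label{eq:r}
r_a(i)=\Bigl(|La(i)|-\frac1{4q^2}\sum_jP_{ij}|a(i)-a(j)|\Bigr)_+,
\qquad
B(P,p)=\int\|r_a\|^2\,d\nu(a).
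\end{equation}
The quantity $B(P,p)$ measures how far the vectors $a$ are from being harmonic, after allowing for a small relative error in the transition probabilities. Lemmas~\ref{lem2}--\ref{lem4} are stated under the assumptions of Theorem~\ref{thm1}.

\begin{lem}\label{lem2}
For every sample $T$ and $0<\beta\le1/(32q^2)$, the matrix $P_{ij}=w_{ij}/p_i$ defines a chain with $B(P,p)\le4\beta^{-2}\log n$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

\begin{lem}\label{lem3}
Let $(P,p)$ be any chain with $B(P,p)\le B$, where $B>0$. Then
\[
\Pbb(J_1\ne J_0)\le Cq^2\sqrt{\frac{B\log n}{d}}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

We write $H$ for entropy, $\MI$ for mutual information and $\KL$ for relative entropy; their standard properties can be found in \cite{CT}. The last lemma says that the state of the chain has an accurate estimate which reveals little about the most recent step.

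\begin{lem}\label{lem4}
Let $(P,p)$ be any chain with $B(P,p)\le B$, where $B>0$, and let $K=1024q^2$. For every integer $t\ge1$ there is a stochastic matrix $Q$ on $[n]$ with the following property. If, given $(J_0,J_1)$, the state $\widehat J$ is drawn from $Q(J_1,\cdot)$, then
\[
\Pbb(\widehat J\ne J_1)\le\frac{Kt^2B}{d},
\qquad
\MI(J_1;\widehat J\mid J_0)\le\frac{C_q\log n}{t}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

Fix $\beta=1/(32q^2+\delta)$. The chain of Lemma~\ref{lem2} has $\Pbb(J_1\ne J_0)=W$. Hence Lemma~\ref{lem3} gives, \emph{for every sample},
\begin{equation}\label{eq:W1}
W\le\frac{C_q\log n}{\beta\sqrt d}.
\end{equation}
From now on take $T=T_k$, so that $W>0$. By Lemma~\ref{lem1} and \eqref{eq:W1}, it remains to prove that
\begin{equation}\label{eq:W2}
W\le\frac{C_q(\log n)^{3/2}}{\beta\sqrt d\,\log k}.
\end{equation}
For bounded $k$ this follows from \eqref{eq:W1}, so assume $k\ge2^{64}$. Put $w_i=\sum_{j\ne i}w_{ij}$. Call a pair $i\ne j$ \emph{heavy} if $w_{ij}>k^{-1/2}\max\{w_i,w_j\}$.

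\medskip
\noindent\emph{Case 1: the heavy pairs have total weight at least $W/2$.}
Let $\mathcal M$ be a matching on $[n]$. Form a second sample in the same way as $T_k$, except that the two players in each pair of $\mathcal M$ are retained or discarded together, by a single coin. Denote its weights by $w^{\mathcal M}_{ij}$. Write $z_l=e^{\beta s_l}$, and let $\theta_l$ and $\theta^{\mathcal M}_l$ be the retention indicators in the two samples. For $\{i,j\}\in\mathcal M$,
\[
w_{ij}=\frac1{k^2}\,\Ebb\frac{z_iz_j}{\bigl(z_i+z_j+\sum_{l\ne i,j}\theta_lz_l\bigr)^2},
\qquad
w^{\mathcal M}_{ij}=\frac1{k}\,\Ebb\frac{z_iz_j}{\bigl(z_i+z_j+\sum_{l\ne i,j}\theta^{\mathcal M}_lz_l\bigr)^2}.
\]
If $f$ is convex, $z,z'\ge0$, and $\theta,\theta'$ are independent $\mathrm{Bernoulli}(1/k)$ variables, then
\[
\Ebb f(\theta z+\theta z')-\Ebb f(\theta z+\theta'z')
=\frac1k\Bigl(1-\frac1k\Bigr)\bigl[f(z+z')+f(0)-f(z)-f(z')\bigr]\ge0.
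\]
Condition on $s$ and apply this to the other pairs of $\mathcal M$, one at a time. We obtain $w_{ij}\le w^{\mathcal M}_{ij}/k$. By \eqref{eq:W1} for the second sample, the pairs of $\mathcal M$ have total $w$-weight at most $C_q(\log n)/(k\beta\sqrt d)$.

The graph of heavy pairs has maximum degree less than $\sqrt k$. By greedy edge coloring, it is a union of at most $2\sqrt k$ matchings. Therefore $W\le C_q(\log n)/(\beta\sqrt{kd})$, which implies \eqref{eq:W2}.

\medskip
\noindent\emph{Case 2: the heavy pairs have total weight less than $W/2$.}
By the symmetry of $w$, the set
\[
\mathcal L=\{(i,j):i\ne j,\ w_{ij}\le k^{-1/2}w_i\}
\]
has weight at least $W/4$. We change the speed of the chain by setting
\[
p'_i=\frac12\Bigl(p_i+\frac{w_i}{W}\Bigr),\qquad
P'_{ij}=\frac{w_{ij}}{2Wp'_i}\quad(j\ne i).
\]
Since $P'_{ij}\le w_{ij}/w_i$, we can complete the diagonal to obtain a chain $(P',p')$. In row $i$, the off-diagonal entries of $P$, and hence also $r_a(i)$, have been multiplied by $p_i/(2Wp'_i)$. As $p'_i\ge p_i/2$,
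\[
B(P',p')\le\frac{B(P,p)}{2W^2}\le\frac{2\log n}{\beta^2W^2}=:B'.
\]
For the new chain, $\Pbb\bigl((J_0,J_1)\in\mathcal L\bigr)\ge1/8$, and $P'_{ij}\le k^{-1/2}$ on $\mathcal L$. Put
\[
x=\sqrt{\frac d{16KB'}}=\frac{\beta W}{128q}\sqrt{\frac d{2\log n}}.
\]
Then \eqref{eq:W2} amounts to $x\le C_q(\log n)/\log k$. This is clear if $x<1$, because $k\le n$. Otherwise apply Lemma~\ref{lem4} to $(P',p')$ with $t=\lfloor x\rfloor\ge x/2$. We have $\Pbb(\widehat J\ne J_1)\le1/16$, so the event
\[
A=\{(J_0,J_1)\in\mathcal L,\ \widehat J=J_1\}
\]
has probability at least $1/16$.

Let $\Pbb^*$ be the law of $(J_0,J_1,\widehat J)$ which keeps the laws of $(J_0,J_1)$ and $(J_0,\widehat J)$, but makes $J_1$ and $\widehat J$ conditionally independent given $J_0$. Then
\[
\Pbb^*(A)=\sum_{(i,j)\in\mathcal L}p'_iP'_{ij}\,\Pbb(\widehat J=j\mid J_0=i)\le k^{-1/2}.
\]
Data processing for the indicator of $A$ gives
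\[
\frac{C_q\log n}{t}\ge\MI(J_1;\widehat J\mid J_0)=\KL(\Pbb\,\|\,\Pbb^*)
\ge\Pbb(A)\log\frac1{\Pbb^*(A)}-\log2\ge\frac{\log k}{64}.
\]
Thus $x\le2t\le C_q(\log n)/\log k$. This proves \eqref{eq:W2} and the theorem.
\end{proof}

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem1}}\label{app:1}

\begin{proof}
Condition on the scores and list the players in decreasing order of score, breaking ties by label. If $G_{n,k}\le\delta$, then for some $u\le k-1$ the scores in positions $u$ and $u+1$ are within $\delta$. With probability
\[
k^{-2}(1-1/k)^{u-1}\ge\frac1{ek^2},
\]
these two players are retained and all earlier ones are discarded. In that case $\max_i\mu_i(s)\le1/(1+e^{-\beta\delta})$, and so
\[
\sum_{i\ne j}\mu_i(s)\mu_j(s)=1-\sum_i\mu_i(s)^2\ge1-\max_i\mu_i(s)\ge\frac1{1+e}.
\]
Take expectations and use $e(1+e)<11$.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}\label{app:2}

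\begin{proof}
The matrix $w$ is symmetric and has row sums $p_i>0$, so $(P,p)$ is a chain. Given $T$ and the matches, draw a player $J$ with probabilities $\mu_i(s)$. For $y\in[0,1]^n$, put
\[
f_{m,y}(i)=\frac{\Ebb\mu_i(s-Y_m+y)}{p_i}=\frac{\Pbb(J=i\mid Y_m=y)}{\Pbb(J=i)}.
\]
Changing every coordinate of $x$ by at most one changes $\mu_i(x)$ by a factor in $[e^{-2\beta},e^{2\beta}]$. In particular, $0\le f_{m,y}\le2$ when $\beta\le1/4$.

Let $y,y'\in[0,1]^n$ and $a=y-y'$. The derivative of $\mu_i$ in the direction $a$ equals $\beta\sum_j\mu_i\mu_j\,(a(i)-a(j))$. Integration along the segment from $y'$ to $y$ gives
\[
p_i\bigl(f_{m,y}(i)-f_{m,y'}(i)\bigr)=\beta\sum_j\widetilde w_{ij}\bigl(a(i)-a(j)\bigr),
\]
where
\[
\widetilde w_{ij}=\int_0^1\Ebb\bigl[(\mu_i\mu_j)(s-Y_m+y'+\tau a)\bigr]\,d\tau\in[e^{-4\beta}w_{ij},\,e^{4\beta}w_{ij}].
\]
Consequently, for every $\beta\le1/4$ and without any use of Model $R_q$,
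\begin{equation}\label{eq:der}
\Bigl|p_i\bigl(f_{m,y}(i)-f_{m,y'}(i)\bigr)-\beta\sum_jw_{ij}\bigl(a(i)-a(j)\bigr)\Bigr|
\le8\beta^2\sum_jw_{ij}|a(i)-a(j)|.
\end{equation}
When $8\beta\le1/(4q^2)$, this implies
\begin{equation}\label{eq:rf}
r_{y-y'}\le\beta^{-1}|f_{m,y}-f_{m,y'}|.
\end{equation}

We have $\Ebb f_{m,Y_m}(i)=1$, and $z\log z-z+1\ge(z-1)^2/4$ on $[0,2]$. Therefore
\[
\MI(J;Y_m)=\sum_ip_i\,\Ebb\bigl[f_{m,Y_m}(i)\log f_{m,Y_m}(i)\bigr]
\ge\frac18\,\Ebb\|f_{m,Y_m}-f_{m,Y'_m}\|^2.
\]
Since the matches are independent, the chain rule gives
\[
\sum_m\MI(J;Y_m)\le\MI\bigl(J;(Y_m)_m\bigr)\le\log n.
\]
Together with \eqref{eq:rf}, this yields
\[
B(P,p)=\frac12\sum_m\Ebb\|r_{Y_m-Y'_m}\|^2\le4\beta^{-2}\log n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem3}}\label{app:3}

We begin with an estimate that is also needed for Lemma~\ref{lem4}. Constant vectors $a$ contribute nothing to either proof, and we omit them from all integrals.

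Fix a nonconstant $q$-separated vector $a$ and an integer $t\ge1$. Write $\omega=\omega(a)$ and $r=r_a$, and put
\begin{equation}\label{eq:g}
\Gamma(i)=\sum_jP_{ij}\bigl(a(i)-a(j)\bigr)^2,\qquad g=g_a=\sum_{u=0}^{t-1}P^ur.
\end{equation}
Then $g\ge0$ and $\|g\|\le t\|r\|$. Let $\bar a$ be obtained from $a$ by subtracting the midpoint of its range, so that $|\bar a|\le\omega/2$.

\begin{claim}
The following inequalities hold at every state:
\begin{align}
\Gamma&\le2\omega r-2L(\bar a^2),\label{eq:sub}\\
|a-P^ua|&\le2g+\frac{\omega}{8q},\qquad0\le u\le t.\label{eq:bias}
\end{align}
\end{claim}

\begin{proof}
Separation gives $|a(i)-a(j)|\le q(a(i)-a(j))^2/\omega$. Thus, by \eqref{eq:r},
\begin{equation}\label{eq:La}
|La|\le r+\frac{\Gamma}{4q\omega}.
\end{equation}
The identity $\Gamma=2\bar a\,La-L(\bar a^2)$ now gives $\Gamma\le\omega r+\Gamma/2-L(\bar a^2)$, which is \eqref{eq:sub}. Since $\sum_{v<u}P^vLf=f-P^uf$, it follows that
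\[
\sum_{v<u}P^v\Gamma\le2\omega g+2\bigl(P^u(\bar a^2)-\bar a^2\bigr)\le2\omega g+\frac{\omega^2}2.
\]
Using \eqref{eq:La} once more,
\[
|a-P^ua|\le\sum_{v<u}P^v|La|\le g+\frac{g}{2q}+\frac{\omega}{8q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Write $w_{ij}=p_iP_{ij}$ and $H_u=H(J_u\mid J_0)$. As $H_0=0$ and $H_t\le\log n$, there is $0\le u<t$ with $H_{u+1}-H_u\le(\log n)/t$. By stationarity and the Markov property,
\[
H_{u+1}-H_u=\MI(J_1;J_{u+1}\mid J_0)=\sum_{i,j}w_{ij}\KL\bigl(P^u(j,\cdot)\,\|\,P^{u+1}(i,\cdot)\bigr).
\]
Let $\mathcal C$ be the set of pairs $i\ne j$ for which $P^u(j,\cdot)$ and $P^{u+1}(i,\cdot)$ are within $1/(4q)$ in total variation. Pinsker's inequality gives
\begin{equation}\label{eq:far}
\sum_{i\ne j,\ (i,j)\notin\mathcal C}w_{ij}\le\frac{8q^2\log n}{t}.
\end{equation}

It remains to bound the weight of $\mathcal C$, a set which does not depend on $a$. If $(i,j)\in\mathcal C$ and $a(i)\ne a(j)$, then \eqref{eq:bias} gives
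\[
\frac\omega q\le|a(i)-a(j)|
\le|P^{u+1}a(i)-P^ua(j)|+2g(i)+2g(j)+\frac\omega{4q}
\le\frac{\omega}{2q}+2g(i)+2g(j).
\]
Hence the function $\phi=\min\{1,8qg/\omega\}$ equals one at $i$ or at $j$. It follows that
\begin{equation}\label{eq:S}
\sum_{(i,j)\in\mathcal C}w_{ij}\bigl(a(i)-a(j)\bigr)^2\le2S,
\qquad\text{where } S=\langle\Gamma,\phi^2\rangle.
\end{equation}
By \eqref{eq:sub},
\[
S\le2\omega\langle r,\phi^2\rangle-2\langle L(\bar a^2),\phi^2\rangle.
\]
The first term is at most $16q\langle r,g\rangle$. For the second, reversibility and the inequality $2xy\le x^2/2+2y^2$ give
\begin{align*}
2\bigl|\langle L(\bar a^2),\phi^2\rangle\bigr|
&=\Bigl|\sum_{i,j}w_{ij}\bigl(\bar a(i)^2-\bar a(j)^2\bigr)\bigl(\phi(i)^2-\phi(j)^2\bigr)\Bigr|\\
&\le2\omega\sum_{i,j}w_{ij}\,|a(i)-a(j)|\,\phi(i)\,|\phi(i)-\phi(j)|\\
&\le\frac S2+128q^2\sum_{i,j}w_{ij}\bigl(g(i)-g(j)\bigr)^2.
\end{align*}
The last sum equals $2\langle g,Lg\rangle=2\langle g,r-P^tr\rangle\le2\langle g,r\rangle$. Therefore
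\[
S\le544q^2\langle r,g\rangle\le544q^2t\|r\|^2.
\]
Integrate \eqref{eq:S} with respect to $\nu$, and use \eqref{eq:nu} and \eqref{eq:far}. We obtain
\[
\Pbb(J_1\ne J_0)\le\frac{1088q^2tB}{d}+\frac{8q^2\log n}{t}.
\]
If $d\log n\ge B$, take $t=\bigl\lceil\sqrt{(d\log n)/B}\,\bigr\rceil$. Otherwise $\sqrt{(B\log n)/d}>\log2$, and the lemma is trivial.
\end{proof}

\subsection{Proof of Lemma \ref{lem4}}\label{app:4}

By \eqref{eq:bias}, the value $a(j)$ can usually be recovered by averaging $a$ over many independent continuations of the chain from $j$. A single continuation of length about $t$ reveals little about the step that led to $j$, but too many continuations would reveal too much. We therefore use a few exact continuations and many coarsely recorded ones. The coarse records come from the same construction at longer times, and this leads to a self-improving inequality for the best constant.

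We need a tail bound that is proportional to the probability of a nonzero summand.

\begin{claim}\label{cl:tail}
Let $\zeta_1,\ldots,\zeta_N$ be i.i.d.\ with values in $[-1,1]$, and let $\pi=\Pbb(\zeta_1\ne0)$. If $0<\varepsilon\le1$ and $N\varepsilon^2\ge4$, then
\[
\Pbb\Bigl(\Bigl|\frac1N\sum_v\zeta_v-\Ebb\zeta_1\Bigr|>\varepsilon\Bigr)\le4\pi e^{-N\varepsilon^2/4}.
\]
\end{claim}

\begin{proof}
Let $V=\sum_v(\zeta_v-\Ebb\zeta_v)$ and $\lambda=\varepsilon/2$. We have $\Var\zeta_1\le\pi$, and $e^z\le1+z+z^2$ for $|z|\le1$. Thus
\[
\Ebb\cosh(\lambda V)-1\le e^{N\lambda^2\pi}-1\le\pi e^{N\lambda^2},
\]
the last step by convexity. Apply Markov's inequality to $\cosh(\lambda V)-1$, using $\cosh z-1\ge e^z/4$ at $z=N\varepsilon^2/2\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem4}]
\emph{Step 1: the cost of a channel.}
A \emph{channel} $Q$ is a stochastic matrix from $[n]$ to a finite set. Let $Z_u$ be its output on input $J_u$, and define
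\[
\psi_Q(u)=\MI(J_u;Z_u\mid J_0)=H(Z_u\mid J_0)-H(Z_u\mid J_u),
\qquad
\cost(Q)=\sup_{u\ge1}\frac{\psi_Q(u)}u.
\]
Then $0\le\psi_Q(u)\le\log n$. Applying a function to the output cannot increase the cost. If $Q\otimes Q'$ applies $Q$ and $Q'$ independently to the same input, subadditivity of entropy gives
\begin{equation}\label{eq:add}
\cost(Q\otimes Q')\le\cost(Q)+\cost(Q').
\end{equation}

Define the delayed channel $Q^{[t]}$ as follows. On input $j$, choose $\tau$ uniformly from $\{0,\ldots,t-1\}$, run a fresh copy of the chain for $\tau$ steps from $j$, and apply $Q$ to the state reached. Output the result together with $\tau$. By stationarity,
\[
\psi_{Q^{[t]}}(u)=\frac1t\sum_{\tau=0}^{t-1}\bigl(\psi_Q(u+\tau)-\psi_Q(\tau)\bigr).
\]
After cancellation, $\min\{u,t\}$ terms with a plus sign remain. Each is at most $\log n$ and at most $(u+t)\cost(Q)$. Hence
\begin{equation}\label{eq:delay}
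\cost(Q^{[t]})\le\min\Bigl\{\frac{\log n}{t},\,2\cost(Q)\Bigr\}.
\end{equation}

\medskip
\noindent\emph{Step 2: the best constant.}
The function
\[
\rho(i,j)=\int\omega(a)^2\,\1\{a(i)\ne a(j)\}\,d\nu(a)
\]
is a finite metric on $[n]$, and $\rho(i,j)\ge d$ for $i\ne j$ by \eqref{eq:nu}. For a channel with outputs in $[n]$, let $\dis(Q)=\sum_{i,j}p_iQ_{ij}\rho(i,j)$. For integers $t\ge1$, define
\[
\Phi(t)=\inf\{\cost(Q):\dis(Q)\le Kt^2B\},
\qquad
F=\sup_{t\ge1}\frac{t\,\Phi(t)}{\log n}.
\]
The identity channel shows that $\Phi(t)\le\log n$. A constant channel shows that $\Phi(t)=0$ for large $t$. Thus $F$ is finite. Since $\Pbb(\widehat J\ne J_1)\le\dis(Q)/d$ and $\MI(J_1;\widehat J\mid J_0)\le\cost(Q)$, it suffices to prove that $F\le C_q$.

\medskip
\noindent\emph{Step 3: construction.}
Fix $t$ and put $M=\lfloor F\rfloor+1$. Let $Q_0$ be the identity channel. For $l\ge1$, the definition of $F$ at time $2^lMt$ provides a channel $Q_l$, with outputs in $[n]$, such that
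\begin{equation}\label{eq:Ql}
\dis(Q_l)\le4^lM^2Kt^2B,\qquad\cost(Q_l)\le2^{-l}\,\frac{\log n}{t}.
\end{equation}
For a sufficiently large $l^*\ge1$, we may and do take $Q_{l^*}$ to be the channel that always outputs the state $1$. Put
\[
\varepsilon_l=\frac1{8q(l+1)^2},\qquad
N_l=\bigl\lceil4\varepsilon_l^{-2}\log(160\cdot8^lM^2)\bigr\rceil.
\]
Note that $\sum_{l\ge0}\varepsilon_l<1/(4q)$.

We now build a channel $Q$. On input $j$, for each $0\le l<l^*$, make $N_l$ runs of $(Q_l\otimes Q_{l+1})^{[t]}$, all runs being independent. Let $(Z_{l,v},Z'_{l,v})$, $1\le v\le N_l$, be the resulting pairs of states. For each vector $a$, set
\[
\widetilde a=a(1)+\sum_{l=0}^{l^*-1}\frac1{N_l}\sum_{v=1}^{N_l}\bigl(a(Z_{l,v})-a(Z'_{l,v})\bigr).
\]
Let $\widehat a$ be the value among $a(1),\ldots,a(n)$ nearest to $\widetilde a$, taking the smaller in case of a tie. The output of $Q$ is the least state $z$ minimizing
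\[
R(z)=\int\omega(a)^2\,\1\{a(z)\ne\widehat a\}\,d\nu(a).
\]
This output is a function of the runs. By \eqref{eq:add}, \eqref{eq:delay} and \eqref{eq:Ql}, a run at level $0$ costs at most $(\log n)/t$, and a run at level $l\ge1$ costs at most $3\cdot2^{-l}(\log n)/t$. Therefore
\begin{equation}\label{eq:cost}
\cost(Q)\le\frac{3\log n}{t}\sum_{l\ge0}2^{-l}N_l\le Cq^2(1+\log M)\,\frac{\log n}{t}.
\end{equation}

\medskip
\noindent\emph{Step 4: accuracy.}
The output $z$ satisfies $\rho(j,z)\le R(j)+R(z)\le2R(j)$. So we bound the mean of $R(j)$ when the input $j$ has law $p$.

Given $j$, the expectations of the levels telescope, and
\[
\Ebb(\widetilde a\mid j)=\frac1t\sum_{\tau=0}^{t-1}P^\tau a(j).
\]
Suppose that $g_a(j)\le\omega(a)/(16q)$, with $g_a$ as in \eqref{eq:g}. By \eqref{eq:bias}, this expectation is then within $\omega(a)/(4q)$ of $a(j)$. Suppose also that, for each $l$, the level-$l$ average is within $\varepsilon_l\omega(a)$ of its expectation given $j$. Then $|\widetilde a-a(j)|<\omega(a)/(2q)$, and separation forces $\widehat a=a(j)$.

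Failure of the first supposition contributes to the mean of $R(j)$ at most
\[
256q^2\int\|g_a\|^2\,d\nu(a)\le256q^2t^2B=\frac{Kt^2B}4.
\]
For the second, apply Claim~\ref{cl:tail}, for fixed $j$ and $a$, to the variables $(a(Z_{l,v})-a(Z'_{l,v}))/\omega(a)$. After multiplying by $\omega(a)^2$ and integrating over $a$ and $j$, we find that failure at level $l$ contributes at most
\[
4e^{-N_l\varepsilon_l^2/4}\,\Ebb\rho(Z_{l,1},Z'_{l,1}).
\]
The state to which $Q_l$ and $Q_{l+1}$ are applied has law $p$. By the triangle inequality,
\[
\Ebb\rho(Z_{l,1},Z'_{l,1})\le\dis(Q_l)+\dis(Q_{l+1})\le5\cdot4^lM^2Kt^2B.
\]
By the choice of $N_l$, level $l$ therefore contributes at most $2^{-l}Kt^2B/8$, and all levels together at most $Kt^2B/4$. The mean of $R(j)$ is thus at most $Kt^2B/2$, and $\dis(Q)\le Kt^2B$.

It follows that $\Phi(t)$ is bounded by the right-hand side of \eqref{eq:cost}. Since $t$ was arbitrary,
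\[
F\le Cq^2\bigl(1+\log(F+1)\bigr).
\]
As $F$ is finite, this implies $F\le C_q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{app:5}

\begin{proof}
Lemma~\ref{lem1}, \eqref{eq:nu} and \eqref{eq:der} do not use the assumptions of Theorem~\ref{thm1}. Take $T=T_k$ and $\beta=1/(32/\eta+\delta)$. Write $\sigma_i^2=\Var(s_i)$ and $\xi_i=(s_i-\Ebb s_i)/\sigma_i$. In the notation of Appendix~\ref{app:2},
\[
\Cov\bigl(Y_m(i),\mu_i(s)\bigr)
=\frac{p_i}2\,\Ebb\Bigl[\bigl(Y_m(i)-Y'_m(i)\bigr)\bigl(f_{m,Y_m}(i)-f_{m,Y'_m}(i)\bigr)\Bigr].
\]
By \eqref{eq:nu} and the Cauchy--Schwarz inequality, $\int|a(i)|\,|a(i)-a(j)|\,d\nu\le\sigma_i(\sigma_i+\sigma_j)$. Summing over $m$ and applying \eqref{eq:der}, we obtain
\[
\sigma_i\,\Ebb[\xi_i\mu_i(s)]\ge\beta\sum_{j\ne i}w_{ij}\bigl(\sigma_i^2-\Cov(s_i,s_j)-8\beta\sigma_i(\sigma_i+\sigma_j)\bigr).
\]
Divide by $\sigma_i$, sum over $i$, and use the symmetry of $w$. This gives
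\begin{equation}\label{eq:low}
\Ebb\max_{i\in T}\xi_i\ge\beta\sum_{i\ne j}w_{ij}\,\sigma_i\bigl(1-\Corr(s_i,s_j)-16\beta\bigr)\ge\frac{\beta\eta\sqrt d}{2}\,W.
\end{equation}

Put $\lambda=\sqrt{\log(1+n/k)}$. The theorem is trivial if $\lambda>\sqrt d$. Otherwise, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\Ebb e^{\lambda\xi_i}\le e^{\lambda^2}$. Since $T$ is independent of the matches and $\Ebb|T|\le1+n/k$, Jensen's inequality gives
\[
\Ebb\max_{i\in T}\xi_i\le\frac1\lambda\log\Ebb\sum_{i\in T}e^{\lambda\xi_i}\le2\lambda.
\]
By \eqref{eq:low}, $W\le4\lambda/(\beta\eta\sqrt d)$, and Lemma~\ref{lem1} completes the proof.
\end{proof}

\end{document}
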